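# A necessary and sufficient condition for Gaussian mixture universality in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent samples from a mixture $\sum_c\rho_cP_c$, and a generalized linear model whose weights range over a compact set $\mathcal S$, not necessarily convex. We determine exactly when its training errors and Gibbs free energies agree asymptotically, for all Lipschitz losses, regularizers and priors, with those of the Gaussian mixture having the same class means and covariances. The usual hypothesis, a conditional one-dimensional central limit theorem along $\mathcal S$, is necessary but not sufficient: with binary weights, universality can fail although every score is exactly Gaussian. The missing condition involves only two weights at a time. It requires that $\mathcal S$ contain no exponentially large family whose pairwise score differences all deviate from the Gaussian law in the same way. Nothing is required of the joint law of three or more scores. As a consequence, universality does not depend on the sample ratio, and can be checked one class and one output direction at a time.

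## 1 Introduction

Exact asymptotics for high-dimensional learning are usually derived for Gaussian or Gaussian mixture data, then transferred to other data by a universality theorem. The standard hypothesis is a *one-dimensional CLT*: the score $\theta^\top x$ should be nearly Gaussian for every admissible weight $\theta$.

Montanari and Saeed [MS] impose this hypothesis on a symmetric convex set. By the Cramér–Wold device, any fixed number of scores are then jointly Gaussian, and this is what their proof uses. Dandi, Stephan, Krzakala, Loureiro and Zdeborová [D+] extend the theory to mixtures and to sampling. They allow an arbitrary compactly supported prior, and state the CLT on a set that need not be convex. This formulation suits quantized, sparse or low-rank weights, but Cramér–Wold is no longer available. It raises a question: **for a general set of weights, how many scores must be jointly Gaussian, and which ones?**

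One might expect to need all finite-dimensional laws, since the free energy depends on arbitrarily many replicas. We show that single scores and differences of two scores decide the matter.

Our **main contributions** are the following.

- We characterize Gaussian mixture universality, for both minimization and sampling (Theorem 1). It holds if and only if the conditional one-dimensional CLT holds and there is no exponentially large non-Gaussian family of weights. Neither the loss nor the weight set is assumed convex.
- We deduce that universality at one sample ratio implies it at all ratios, and that it obeys its own Cramér–Wold principle (Corollary 2).
- We compute the criterion for binary weights and randomly rescaled features (Theorem 4). The one-dimensional CLT is exact in this model, yet universality can fail. Corollary 2 of the February 2023 version of [D+] therefore needs an extra hypothesis on non-convex sets.
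- We exhibit universal models that no reduction to jointly Gaussian scores can reach (Proposition 5).

**Related work —** Gaussian equivalence for random features was established in [G+, HL]. The general theorems [MS, D+] give sufficient conditions. For the square loss, the CLT can sometimes be dispensed with [KS]. Failures of universality, and corrected surrogates, are studied in [P+, ML, W+, Y+, Z+], where some individual score is non-Gaussian. Theorem 1 identifies a second mechanism of failure and shows that there is no third. We know of no earlier necessary and sufficient condition for general weight sets.

Our proof draws on two other lines of work. Zheng and Zhou [ZZ] used Hardy's uncertainty principle to prove Newman's conjecture [N] that an infinite exchangeable sequence with Gaussian pairs is Gaussian; see also [JMR]. Lemma 7 is a form of their result. Gibbs samples are Gaussian in pairs only conditionally on their overlaps, so it does not apply to them directly.

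To apply it, we perturb the model by a cascade of Gaussian fields, as in Mourrat's enriched spin glasses [M]. Such fields are known to concentrate and synchronize overlaps [CHI, EK]. We need to control exponentially many directions at once, which is the purpose of Lemma 6. Its martingale step is in the spirit of stochastic localization [E], and its use recalls the multiple peaks theorem of [DEZ].

## 2 Setting and motivation

Fix a finite set of classes $\mathcal C$, probabilities $\rho_c>0$ and an integer $k$. The sample size $n$ tends to infinity along any sequence. The dimension $p$, the laws $P_c$ on $\mathbb R^p$ and the compact set $\mathcal S\subset\mathbb R^{p\times k}$ may depend on $n$. Let $\mu_c,\Sigma_c$ be the mean and covariance of $P_c$.

The samples $(c_i,\varepsilon_i,x_i,g_i)$ are i.i.d. The class $c_i$ has law $\rho$, and given $c_i=c$,
$$x_i\sim P_c,\qquad g_i\sim\mathcal N(\mu_c,\Sigma_c).$$
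The real noise $\varepsilon_i$ is independent of the rest. The data sets $\mathbf X$ and $\mathbf G$ use the $x_i$ and the $g_i$ respectively, and share classes and noise. The empirical risk is
$$\widehat{\mathcal R}_n(\Theta;\mathbf X)=\frac1n\sum_{i=1}^n\ell(\Theta^\top x_i,c_i,\varepsilon_i)+r_n(\Theta).$$
The regularizer $r_n$ is any bounded Borel function on $\mathcal S$. The loss and the noise law do not depend on $n$. We require $\ell$ to be measurable, Lipschitz in its first argument uniformly in the others, and such that $\mathbb E|\ell(0,c_i,\varepsilon_i)|<\infty$. There are two tasks.

1. *Minimization* over a nonempty compact set $\mathcal S'_n\subset\mathcal S$, with training error
$$\widehat{\mathcal R}^\star_n(\mathbf X)=\inf_{\Theta\in\mathcal S_n'}\widehat{\mathcal R}_n(\Theta;\mathbf X).$$
2. *Sampling* with a prior $\pi_n$ on $\mathcal S$ at a fixed inverse temperature $\beta>0$, with free energy
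$$f_n(\mathbf X)=-\frac1{\beta n}\log\int e^{-\beta n\widehat{\mathcal R}_n(\Theta;\mathbf X)}\,d\pi_n(\Theta).$$

**Applications of interest —** Labels produced by a teacher are included by appending the teacher to $\Theta$ as fixed columns. Ensembles are included by stacking the learners, as in [D+]. Since $\mathcal S$ need not be convex, any finite family of nonlinear predictors is also included: let $x$ list their outputs and let $\mathcal S$ be the canonical basis.

**Universality —** We say that *minimization is universal on $\mathcal S$* if
$$\mathbb E\big|\widehat{\mathcal R}^\star_n(\mathbf X)-\widehat{\mathcal R}^\star_n(\mathbf G)\big|\to0$$
for every loss and noise law, and all sequences $r_n,\mathcal S'_n$. We say that *sampling is universal on $\mathcal S$* if $\mathbb E|f_n(\mathbf X)-f_n(\mathbf G)|\to0$ for every loss, noise law and $\beta$, and all sequences $r_n,\pi_n$.

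## 3 Main results

Write $Z_\Theta=\Theta^\top x$ and $G_\Theta=\Theta^\top g$ for the scores, and $\mathbb E_c$ for expectation in class $c$. Two assumptions are in force throughout, with $M$ independent of $n$.

**Assumption 1 (Tails).** $\mathbb E_c\exp(|Z_\Theta|^2/M^2)\le2$ for all $c\in\mathcal C$ and $\Theta\in\mathcal S$.

**Assumption 2 (Size).** $\min\{p,\log|\mathcal S|\}\le Mn$.

### 3.1 Characterization of universality

For $t\in\mathbb R^k$, we measure the non-Gaussianity of a score difference by
$$\Delta_{c,t}(\Theta,\Theta')=\mathbb E_c\cos\big(t\cdot(Z_\Theta-Z_{\Theta'})\big)-\mathbb E_c\cos\big(t\cdot(G_\Theta-G_{\Theta'})\big).$$
A subset of $\mathcal S$ is a *$(c,t,\delta)$-non-Gaussian family* if $\Delta_{c,t}>\delta$ on all its pairs of distinct points, or $\Delta_{c,t}<-\delta$ on all of them. Let $N_n(c,t,\delta)$ be the supremum of the sizes of such families.

**Theorem 1 (Characterization).** *The following are equivalent.*

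*(a) Sampling is universal on $\mathcal S$.*

*(b) Minimization is universal on $\mathcal S$.*

*(c) For every $c\in\mathcal C$, $t\in\mathbb R^k$ and $\delta>0$,*
$$\sup_{\Theta\in\mathcal S}\big|\mathbb E_ce^{it\cdot Z_\Theta}-\mathbb E_ce^{it\cdot G_\Theta}\big|\to0,\tag{C1}$$
$$\log N_n(c,t,\delta)=o(n).\tag{C2}$$

*If (c) fails, then (b) already fails with $r_n=0$ and a loss $\mathbf 1\{c=c_0\}\cos(t\cdot z+\varepsilon)$, where $\varepsilon$ is constant or uniform on $[0,2\pi]$.*

Condition (C1) is the conditional one-dimensional CLT along the directions $\Theta t$. Condition (C2) is new.

**Proof sketch and remarks —** The complete proof is in Appendix A.

1. We replace the samples one at a time. The effect of a replacement depends on the joint law of the new scores at many Gibbs replicas.
2. A perturbation changing the free energy by $o(1)$ turns the replicas into the leaves of a branching Markov chain. At most branch points, the conditional law $\nu$ of a replica is concentrated in exponentially many directions at once.
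3. One can then draw exponentially many nearly equidistant weights from $\nu$. By (C2), their score differences are Gaussian. Hardy's and Cramér's theorems imply that, for the new sample held fixed, its score is Gaussian under $\nu$.
4. This lets us merge two branches of the tree. After all merges one score remains, and (C1) applies.
5. Conversely, on a non-Gaussian family of size $e^{bn}$, the two training errors differ by order $\sqrt b$, up to an error of order $b^{2/3}$.

### 3.2 Consequences for minimization and sampling

From now on, *universality* means the equivalent properties of Theorem 1.

**Corollary 2.**

*(i) Suppose that (C1) holds, and that $\mathcal S$ has a partition into $e^{o(n)}$ cells such that each $\Delta_{c,t}$ tends to zero uniformly over pairs in a common cell. Then universality holds.*

*(ii) For any fixed $a>0$, universality with $n$ samples is equivalent to universality with $\lceil an\rceil$ samples.*

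*(iii) Universality holds for the mixture on $\mathcal S$ if and only if, for every $c$ and $t$, it holds for the single class $P_c$ on $\{\Theta t:\Theta\in\mathcal S\}\subset\mathbb R^p$.*

In particular, a one-dimensional CLT on $\mathcal S$ and on $\mathcal S-\mathcal S$ is enough. This contains the convex case of [MS, D+] for Lipschitz losses and matched moments. Indeed, if all columns lie in a symmetric convex set, then $\Theta t$ and $(\Theta-\Theta')t$ lie in a fixed dilate of it.

The perturbation argument of [D+] also gives the statistics of the estimators.

**Corollary 3.** *Assume (c), and let $\Lambda_n$ be bounded Borel functions on $\mathcal S$. Suppose that the Gaussian training error (respectively free energy) with regularizer $r_n+s\Lambda_n$ converges in probability to a constant $Q(s)$ for $s$ near $0$, with $Q$ differentiable at $0$. If $\widehat\Theta$ is a minimizer (respectively a Gibbs sample) for $\mathbf X$ at $s=0$, then $\Lambda_n(\widehat\Theta)\to Q'(0)$ in probability.*

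### 3.3 One score is not enough

Take one class, $k=1$, $n/p\to\alpha\in(0,\infty)$ and $\mathcal S=\{\pm p^{-1/2}\}^p$. Let $w$ be a random probability vector on $[p]$ with $\mathbb Ew_j=1/p$, and set
$$x_j=\sqrt{pw_j}\,\gamma_j,\qquad \gamma\sim\mathcal N(0,I_p)\text{ independent of }w.$$
This models features that are masked or rescaled at random. The covariance is $I_p$, and every score is exactly $\mathcal N(0,1)$. Write $w(A)=\sum_{j\in A}w_j$.

**Theorem 4 (Binary weights).** *In this model, universality holds if and only if*
$$\max_{A\subset[p]}\operatorname{Var}w(A)\to0.$$
*Moreover, let $w$ be a uniformly chosen basis vector, $\alpha=1/20$, $\ell(z)=\max(-z,0)$, $r_n=0$ and $\mathcal S'_n=\mathcal S$. Then*
$$\liminf\sqrt{2\pi}\,\mathbb E\widehat{\mathcal R}_n^\star(\mathbf X)>0.013,\qquad\limsup\sqrt{2\pi}\,\mathbb E\widehat{\mathcal R}_n^\star(\mathbf G)<0.002.$$

The last design is Example 1 of the June 2026 version of [MS], with the random sign replaced by a Gaussian multiplier. This change restores the one-dimensional CLT, but not universality.

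### 3.4 Joint Gaussianity is not needed

Index the coordinates of $\mathbb R^{2^n}$ by $u\in\{0,1\}^n$, and let $\mathcal S$ be the canonical basis. Set
$$x_u=\Phi^{-1}\big((b+a\cdot u)\bmod1\big)+\Gamma_u.$$
Here $\Phi$ is the normal distribution function, $b,a_1,\dots,a_n$ are independent uniforms on $[0,1]$, and $\Gamma$ is any independent centered Gaussian vector with variances at most one.

**Proposition 5.** *This model is universal. However, every subset of $\mathcal S$ of relative size $e^{-o(n)}$ contains four weights whose joint score law stays at a positive distance from its Gaussian counterpart.*

Thus $\mathcal S$ cannot be covered by $e^{o(n)}$ symmetric convex sets on which the CLT holds uniformly.

## 4 Conclusion

Under Assumptions 1 and 2, Gaussian mixture universality fails for exactly two reasons: a non-Gaussian score, or an exponentially large family with non-Gaussian differences. The equivalence concerns all losses and priors together, so a particular problem can still be universal when (c) fails. Our proof uses compactness and gives no rate of convergence.

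## A Proofs of main results

### A.1 Notation

The letter $U$ stands for either score process, $Z$ or $G$. Constants $C$ do not depend on $n$. Since $G_\Theta$ has the same conditional mean and covariance as $Z_\Theta$, it satisfies Assumption 1 with a larger constant. We write $\nu(f)=\int f\,d\nu$.

### A.2 State of the art

We use the following classical results.

**Hardy's theorem [H].** Let $d>0$. If $|f(y)|\le Ce^{-y^2/(4d)}$ and $|\int e^{isy}f(y)\,dy|\le Ce^{-ds^2}$ on $\mathbb R$, then $f$ is almost everywhere a multiple of $e^{-y^2/(4d)}$.

**Cramér's theorem [Cr].** If the sum of two independent real random variables is Gaussian, then both are Gaussian, possibly degenerate.

**Sudakov–Fernique and Sudakov inequalities [V, Chapter 7].** The expected maximum of a centered Gaussian vector $(\Gamma_a)_{a\le N}$ is nondecreasing in the quantities $\mathbb E(\Gamma_a-\Gamma_b)^2$. If these are at least $d^2$ for all $a\ne b$, the expected maximum is at least $\kappa d\sqrt{\log N}$, with $\kappa>0$ absolute.

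**Ruelle cascades [P, Chapter 2, in particular Theorem 2.9].** Let $0=\zeta_0<\zeta_1<\dots<\zeta_J<\zeta_{J+1}=1$. There is a random probability $(v_\tau)$ on $\mathbb N^J$ with two properties.

First, let $\tau,\tau'$ be independent samples from $v$, and let $\tau\wedge\tau'$ be the length of their common prefix. Then
$$\mathbb P(\tau\wedge\tau'=j)=\zeta_{j+1}-\zeta_j,\qquad0\le j\le J.\tag{1}$$

Second, let $h_0,\dots,h_J$ be a Markov chain in a Euclidean space, with $h_0$ deterministic. Run it down the tree with leaves $\mathbb N^J$, independently of $v$, the children of each vertex making conditionally independent transitions. Let $h^\tau_J$ be the state at the leaf $\tau$. For bounded measurable $y$, put $Y_J=y(h_J)$ and $Y_{j-1}=\zeta_j^{-1}\log\mathbb E[e^{\zeta_jY_j}\mid h_{j-1}]$. Then
$$Y_0=\mathbb E\log\sum_\tau v_\tau e^{y(h^\tau_J)}.\tag{2}$$
The reference states this for functions of independent uniform variables, which can be used to drive the chain.

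### A.3 Reduction to finite sets and bounded losses

**Finite sets.** For $\eta>0$ there are a finite set $\mathcal T\subset\mathcal S$ with $\log|\mathcal T|\le C_\eta n$, and a Borel retraction $\Theta\mapsto[\Theta]$ onto $\mathcal T$, such that
$$\mathbb E\sup_{\Theta\in\mathcal S}\frac1n\sum_i\big|(\Theta-[\Theta])^\top u_i\big|\le C\eta\qquad\text{for }u=x\text{ and }u=g.\tag{3}$$
If $\log|\mathcal S|\le Mn$, take $\mathcal T=\mathcal S$. Otherwise $p\le Mn$. Let $K=\mathbb Exx^\top=\mathbb Egg^\top$. By Assumption 1, $\mathcal S$ is bounded in the seminorm $\|K^{1/2}\Theta\|_F$, so a maximal $\eta$-separated subset $\mathcal T$ has at most $(1+C/\eta)^{pk}$ points. Let $[\Theta]$ be a nearest point of $\mathcal T$. With $K^{-1/2}$ defined on the range of $K$, symmetrization and contraction give
$$\mathbb E\sup_{|e|\le1}\frac1n\sum_i|e\cdot K^{-1/2}u_i|\le1+2\sqrt{p/n}.$$
Applying this to each column proves (3).

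Replacing $\Theta$ by $[\Theta]$ inside the loss therefore changes free energies and training errors by at most $C\eta$ in $L^1$.

**Proof of (a)$\Rightarrow$(b).** Apply the construction to $\mathcal S_n'$, and replace $r_n$ by its infimum on each cell. The resulting minimum over $\mathcal T$ is within $C_\eta/\beta$ of the free energy with uniform prior on $\mathcal T$. Use (a), then let $\beta\to\infty$ and $\eta\to0$. ∎

**Bounded losses.** Subtracting $\ell(0,c,\varepsilon)$ from the loss shifts both free energies equally. Clipping the result to $[-B,B]$ changes it by at most $\chi(z)=(C|z|-B)_+$. For every $\lambda>0$,
$$\mathbb E\max_{\Theta\in\mathcal T}\frac1n\sum_i\chi(\Theta^\top u_i)\le\frac1\lambda\Big(C_\eta+\log\sup_{\Theta}\mathbb Ee^{\lambda\chi(U_\Theta)}\Big).$$
By Assumption 1 this is arbitrarily small, uniformly in $n$, on taking first $\lambda$ and then $B$ large.

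For a bounded loss, the Efron–Stein inequality gives $\operatorname{Var}f_n=O(1/n)$, so it suffices to compare expectations. Absorb $\beta$ into the loss and the regularizer into the prior. Then (c)$\Rightarrow$(a) reduces to proving
$$\mathbb E\log\pi\Big(e^{-\sum_i\ell(\Theta^\top x_i,c_i,\varepsilon_i)}\Big)-\mathbb E\log\pi\Big(e^{-\sum_i\ell(\Theta^\top g_i,c_i,\varepsilon_i)}\Big)=o(n)\tag{4}$$
for bounded Lipschitz $\ell$ and nonzero finite measures $\pi$ on finite sets $\mathcal T\subset\mathcal S$. Sections A.4–A.6 assume (c) and prove (4).

### A.4 A perturbation that localizes the Gibbs measure

**Parameters.** By (C2) and a diagonal argument, choose integers $J=J_n\to\infty$ so slowly that $n/J^5\to\infty$ and, with $L=\lceil e^{n/J^5}\rceil$,
$$N_n(c,t,\delta)/L\to0\qquad\text{for all }c\in\mathcal C,\ t\in\mathbb Q^k,\ \delta\in\mathbb Q_{>0}.\tag{5}$$
Set $\sigma=\sqrt n/J$ and $\zeta_j=j/(J+1)$.

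**Features.** For each $c\in\mathcal C$ and $t\in\mathbb Q^k$, consider four maps on $\mathcal T$:
$$\Theta\mapsto e^{it\cdot Z_\Theta},\qquad\Theta\mapsto e^{it\cdot G_\Theta},\qquad\Theta\mapsto t\cdot G_\Theta,\qquad\Theta\mapsto\mathbb E_c(t\cdot G_\Theta)^2.\tag{6}$$
The first three take values in the $L^2$ space of class $c$, with real inner product $\operatorname{Re}\mathbb E_c[u\bar u']$. The fourth is real valued. Each is bounded uniformly in $\Theta$ and $n$.

Enumerate all these maps as $\psi_1,\psi_2,\dots$. Choose $\kappa_a>0$, independent of $n$, so that $\varphi=\bigoplus_a\kappa_a\psi_a$ has norm at most one. Let $H$ be the finite-dimensional span of $\varphi(\mathcal T)$. For a probability $\nu$ on $\mathcal T$, define
$$\omega(\nu)=\sup_{|e_1|,\dots,|e_L|\le1}\ \int\max_{b\le L}\big|\langle e_b,\varphi(\Theta)-\nu(\varphi)\rangle\big|\,d\nu(\Theta)\le2.$$
The same quantity with $\psi_a$ in place of $\varphi$ is at most $\omega(\nu)/\kappa_a$.

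**The perturbed free energy.** For $h\in H$ and $\xi\sim\mathcal N(0,\sigma^2I_H)$, put
$$F_J(h)=\log\pi\big(e^{\langle h,\varphi\rangle}\big),\qquad F_{j-1}(h)=\zeta_j^{-1}\log\mathbb Ee^{\zeta_jF_j(h+\xi)},\qquad\mathcal F(\pi)=F_0(0).$$
Jensen's inequality gives $\mathbb EF_j(h+\xi)\le F_{j-1}(h)\le\log\mathbb Ee^{F_j(h+\xi)}$. Since $F_J$ is convex and $|\varphi|\le1$,
$$0\le\mathcal F(\pi)-\log\pi(\mathcal T)\le J\sigma^2/2=o(n).\tag{7}$$

**The tilted chain.** Start from $h_0=0$. Given $h_{j-1}$, let the increment $\xi_j=h_j-h_{j-1}$ have density
$$\exp\big(\zeta_j[F_j(h_{j-1}+\xi)-F_{j-1}(h_{j-1})]\big)\tag{8}$$
with respect to $\mathcal N(0,\sigma^2I_H)$. Given $h_J$, draw $\Theta$ from the probability proportional to $e^{\langle h_J,\varphi\rangle}\pi$. Let $\mathbb E_j$ denote expectation given $h_0,\dots,h_j$, and let $\nu_j$ be the corresponding conditional law of $\Theta$.

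For $f:\mathcal T\to\mathbb R$, let $F^f_j$ be the functions built from $e^f\pi$, and put $Y_j=F^f_j(h_j)-F_j(h_j)$. The definitions give
$$Y_J=\log\nu_J(e^f),\qquad Y_{j-1}=\zeta_j^{-1}\log\mathbb E_{j-1}e^{\zeta_jY_j},\qquad Y_0=\mathcal F(e^f\pi)-\mathcal F(\pi).\tag{9}$$
The $\zeta_j$ increase and are at most one. Jensen's inequality and downward induction therefore give
$$e^{\zeta_jY_j}\ge\mathbb E_je^{\zeta_jf(\Theta)},\qquad1\le j\le J.\tag{10}$$

**Lemma 6 (Localization).** *For large $n$ and every $\pi$,*
$$\frac1{J+1}\sum_{j=0}^J\mathbb E\,\omega(\nu_j)\le\frac C{\sqrt J}.$$

*Proof.* Fix $j\ge1$ and the history up to time $j-1$. Let $z\in H$. For $f=\langle z,\varphi\rangle$ we have $F^f_j(h)=F_j(h+z)$. The density (8) integrates to one. Shifting the integration variable by $z$ and then using (10), we obtain
$$\begin{aligned}1&=\mathbb E_{j-1}\exp\Big(\zeta_j[F_j(h_j+z)-F_j(h_j)]-\frac{\langle z,\xi_j\rangle}{\sigma^2}-\frac{|z|^2}{2\sigma^2}\Big)\\&\ge\mathbb E_{j-1}\exp\Big(\zeta_j\langle z,W_j\rangle-\frac{|z|^2}{2\sigma^2}\Big),\qquad\text{where }W_j=\varphi(\Theta)-\frac{\xi_j}{\zeta_j\sigma^2}.\end{aligned}$$
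Thus $W_j$ is conditionally sub-Gaussian with variance proxy $(\zeta_j\sigma)^{-2}$. For any $e_1,\dots,e_L$ in the unit ball,
$$\mathbb E_{j-1}\max_b|\langle e_b,W_j\rangle|\le\frac{\sqrt{2\log(2L)}}{\zeta_j\sigma}\le\frac C{\sqrt J}.$$

Let $m_j=\nu_j(\varphi)$. Since $\xi_j$ is known at time $j$,
$$\varphi(\Theta)-m_{j-1}=(W_j-\mathbb E_jW_j)+(m_j-m_{j-1}).$$
Consequently
$$\omega(\nu_{j-1})\le2C/\sqrt J+\mathbb E_{j-1}|m_j-m_{j-1}|.$$
The sequence $(m_j)$ is a martingale in the unit ball. Hence $\sum_j\mathbb E|m_j-m_{j-1}|^2\le1$, and $\sum_j\mathbb E|m_j-m_{j-1}|\le\sqrt J$. Sum over $j$ and use $\omega(\nu_J)\le2$. ∎

### A.5 Localized measures have Gaussian scores

We need the rigidity theorem of [ZZ] in a form involving only differences, so we include the short proof.

**Lemma 7.** *Let $\lambda$ be a random probability on $\mathbb R^k$, and let $D\succeq0$ be deterministic. Suppose that the characteristic function of $\lambda$ satisfies $\mathbb E|\widehat\lambda(t)|^2=e^{-t^\top Dt}$ for all $t$. Then $\lambda$ is almost surely a translate of $\mathcal N(0,D)$.*

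*Proof.* Given $\lambda$, let $V,V'$ be independent samples from it. Fix $t$ and put $d=t^\top Dt$. Unconditionally, $t\cdot(V-V')\sim\mathcal N(0,2d)$.

Suppose $d>0$, and let $A$ be an event determined by $\lambda$. The measure $\mathbb P(A,\ t\cdot(V-V')\in\cdot\,)$ has a density bounded by $Ce^{-y^2/(4d)}$. Its Fourier transform is
$$\mathbb E[\mathbf 1_A|\widehat\lambda(st)|^2]\in[0,e^{-ds^2}].$$
By Hardy's theorem this measure equals $\mathbb P(A)\,\mathcal N(0,2d)$. Since $A$ is arbitrary, $|\widehat\lambda(t)|^2=e^{-d}$ almost surely. For $d=0$ the same follows from $|\widehat\lambda|\le1$.

Almost surely this identity holds for all rational $t$, hence for all $t$. So $V-V'\sim\mathcal N(0,2D)$ conditionally on $\lambda$. Apply Cramér's theorem to every projection of $\lambda$. ∎

Fix a class $c$. For a probability $\nu$ on $\mathcal T$, set
$$\widehat\nu^{\,U}(t)=\int e^{it\cdot U_\Theta}\,d\nu(\Theta),\qquad D(\nu)=\frac12\iint(\Theta-\Theta')^\top\Sigma_c(\Theta-\Theta')\,d\nu\,d\nu.$$
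The first quantity is random through $U$. The second is uniformly bounded, and is the same for $Z$ and $G$.

**Lemma 8 (Merging).** *Let $\nu=\nu^{(n)}$ satisfy $\omega(\nu)\to0$ along some subsequence. Along it, for $s,t\in\mathbb Q^k$ and $U\in\{Z,G\}$,*
$$\mathbb E_c\big|\widehat\nu^{\,U}(s)\,\widehat\nu^{\,U}(t)-e^{s^\top D(\nu)t}\,\widehat\nu^{\,U}(s+t)\big|\to0.\tag{11}$$

*Proof.* We first show that, for rational $t$,
$$\mathbb E_c|\widehat\nu^{\,U}(t)|^2-e^{-t^\top D(\nu)t}\to0.\tag{12}$$
For any map $\psi$ in (6), with $m=\nu(\psi)$, we have
$$\langle\psi(\Theta),\psi(\Theta')\rangle-|m|^2=\langle\psi(\Theta'),\psi(\Theta)-m\rangle+\langle m,\psi(\Theta')-m\rangle.\tag{13}$$

*The Gaussian scores.* Use the last two maps in (6), the identity (13), and $\omega(\nu)\to0$. They show that each of
$$\mathbb E_c[t\cdot G_\Theta],\qquad\mathbb E_c(t\cdot G_\Theta)^2,\qquad\mathbb E_c[(t\cdot G_\Theta)(t\cdot G_{\Theta'})]$$
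is within $o(1)$ of its average, in $L^1(\nu\otimes\nu)$. In the same sense, the Gaussian variable $t\cdot(G_\Theta-G_{\Theta'})$ has mean $o(1)$ and variance $2t^\top D(\nu)t+o(1)$. Averaging its characteristic function gives (12) for $G$.

*The true scores.* Put $\psi^U(\Theta)=e^{it\cdot U_\Theta}$ and $m^U=\nu(\psi^U)$, so that $|m^U|^2=\mathbb E_c|\widehat\nu^{\,U}(t)|^2$. Suppose that $|m^Z|^2-|m^G|^2>3\delta$ along a further subsequence, for a rational $\delta>0$. The opposite sign is handled identically.

Draw $\Theta_1,\dots,\Theta_L$ independently from $\nu$. Call an index $a$ *typical* if, for both choices of $U$,
$$|\langle e,\psi^U(\Theta_a)-m^U\rangle|\le\delta/2\quad\text{for all }e\in\{m^U\}\cup\{\psi^U(\Theta_b):b\ne a\}.$$
These are at most $L$ vectors in the unit ball, independent of $\Theta_a$. By Markov's inequality, $a$ is atypical with probability at most $C\omega(\nu)/\delta=o(1)$. Some realization therefore has at least $L/2$ typical indices.

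For distinct typical indices $a,b$, (13) gives $\Delta_{c,t}(\Theta_a,\Theta_b)>\delta$. In particular $\Theta_a\ne\Theta_b$, since $\Delta_{c,t}$ vanishes on the diagonal. Hence $N_n(c,t,\delta)\ge L/2$, contradicting (5). This proves (12) for $Z$.

*Conclusion.* Let $\lambda_n$ be the image of $\nu$ under the random map $\Theta\mapsto U_\Theta$. The expected second moments of $\lambda_n$ are bounded, so these random measures are tight. Every subsequence has a further subsequence along which $D(\nu)\to D$ and $\lambda_n$ converges in law to some $\lambda$.

By (12) and continuity in $t$, Lemma 7 applies to $\lambda$. Thus
$$\widehat\lambda(s)\widehat\lambda(t)=e^{s^\top Dt}\,\widehat\lambda(s+t)\quad\text{almost surely}.$$
The integrand in (11) is a bounded continuous function of $(\lambda_n,D(\nu))$, so (11) follows. ∎

### A.6 Proof of Theorem 1: sufficiency

Run the tilted chain down the tree of a Ruelle cascade, as in Section A.2. Let $\nu_J^\tau$ be the measure $\nu_J$ at the leaf $\tau$. For a fixed integer $q$, draw $\tau^1,\dots,\tau^q$ independently from $v$, and then draw replicas $\Theta^l\sim\nu_J^{\tau^l}$ independently. Let $U$ be the score process of a fresh sample of class $c$.

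**Lemma 9.** *The bounded-Lipschitz distance between the laws of $(Z_{\Theta^l})_{l\le q}$ and $(G_{\Theta^l})_{l\le q}$ tends to zero, uniformly in $\pi$.*

*Proof.* Take an arbitrary sequence of measures $\pi$. Both sequences of laws are tight. By passing to subsequential limits, it suffices to compare their characteristic functions at fixed $t_1,\dots,t_q\in\mathbb Q^k$. For $I\subset[q]$ write $t_I=\sum_{l\in I}t_l$.

Let $\operatorname{err}(\nu)$ be $\omega(\nu)$ plus the sum of the left sides of (11), over both processes and all pairs $(s,t)=(t_I,t_{I'})$. This quantity is bounded. By Lemma 8, for each $\eta>0$ there is $\eta'>0$ such that, for large $n$, $\omega(\nu)\le\eta'$ implies $\operatorname{err}(\nu)\le\eta$. Put $\epsilon_j=\mathbb E\operatorname{err}(\nu_j)$. Lemma 6 and Markov's inequality give
$$\frac1{J+1}\sum_{j=0}^J\epsilon_j\to0.\tag{14}$$

Condition on $\tau^1,\dots,\tau^q$, which are independent of the chain on the tree. Each replica is then the endpoint of a copy of the tilted chain. Copies $l$ and $l'$ share their history up to time $\tau^l\wedge\tau^{l'}$ and evolve independently afterwards. Below, $\mathbb E_j$ integrates over the replicas given their common history, with $U$ held fixed.

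*Claim.* Suppose that the copies indexed by a nonempty set $I$ share their history up to time $j$. There is a function $a$ of a single path $(h_0,\dots,h_J)$, with $0\le a\le C$, which is the same for $U=Z$ and $U=G$, such that
$$\mathbb E\,\Big|\mathbb E_j\prod_{l\in I}e^{it_l\cdot U_{\Theta^l}}-\mathbb E_j\big[a\,e^{it_I\cdot U_\Theta}\big]\Big|\le C\sum_{l\ne l'\in I}\epsilon_{\tau^l\wedge\tau^{l'}}.\tag{15}$$
The constants may depend on $q$ and the $t_l$, but not on the leaves or on $\pi$.

We use induction on $|I|$. For $|I|=1$, take $a=1$. For $|I|\ge2$, conditional Jensen reduces the claim to the last common time, $j=\min_{l\ne l'\in I}\tau^l\wedge\tau^{l'}$. At that time $I$ splits into two nonempty groups $I_1,I_2$ that are conditionally independent. The first term of (15) factors accordingly.

By induction, we may replace its two factors by $\mathbb E_j[a_be^{it_{I_b}\cdot U_\Theta}]$, for $b=1,2$. For $\psi(\Theta)=e^{it_{I_b}\cdot U_\Theta}$, duality in $L^2$ gives
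$$\big\|\mathbb E_j[a_b\psi(\Theta)]-\mathbb E_j[a_b]\,\nu_j(\psi)\big\|_{L^2}=\sup_{|e|\le1}\mathbb E_j\big[a_b\langle e,\psi(\Theta)-\nu_j(\psi)\rangle\big]\le C\omega(\nu_j).$$
All factors are bounded. At a further $L^1$ cost of $C\epsilon_j$, the product therefore becomes
$$\mathbb E_j[a_1]\,\mathbb E_j[a_2]\ \widehat\nu_j^{\,U}(t_{I_1})\,\widehat\nu_j^{\,U}(t_{I_2}).$$
By the definition of $\operatorname{err}$, this is within $C\epsilon_j$ in $L^1$ of $a\,\widehat\nu_j^{\,U}(t_I)$, where
$$a=\mathbb E_j[a_1]\,\mathbb E_j[a_2]\exp\big(t_{I_1}^\top D(\nu_j)t_{I_2}\big).$$
This $a$ is bounded, does not involve $U$, and is known at time $j$. Thus $a\,\widehat\nu_j^{\,U}(t_I)=\mathbb E_j[ae^{it_I\cdot U_\Theta}]$, which proves the claim.

Now take $I=[q]$ and $j=0$, and average over the leaves using (1). Since $(a,\Theta)$ is independent of $U$, the two characteristic functions differ by at most
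$$C\sup_{\Theta\in\mathcal S}\big|\mathbb E_ce^{it_{[q]}\cdot Z_\Theta}-\mathbb E_ce^{it_{[q]}\cdot G_\Theta}\big|+\frac C{J+1}\sum_{j=0}^J\epsilon_j.$$
This tends to zero by (C1) and (14). ∎

**Proof of (4).** Let $|\ell|\le B$. Fix $c$ and $\varepsilon$, and put $f^U(\Theta)=-\ell(U_\Theta,c,\varepsilon)$. By (9) and (2),
$$\mathbb E_c\,\mathcal F(e^{f^U}\pi)-\mathcal F(\pi)=\mathbb E\log T^U,\qquad T^U=\sum_\tau v_\tau\,\nu_J^\tau(e^{f^U})\in[e^{-B},e^B].$$
The moments of $T^U$ are
$$\mathbb E(T^U)^q=\mathbb E\prod_{l\le q}e^{-\ell(U_{\Theta^l},c,\varepsilon)}.$$
By Lemma 9, they differ by $o(1)$ between $Z$ and $G$, uniformly in $\pi,c,\varepsilon$. As in [MS], we conclude by polynomial approximation, here of the logarithm on $[e^{-B},e^B]$. This gives
$$\sup_{\pi,c,\varepsilon}\big|\mathbb E_c\mathcal F(e^{f^Z}\pi)-\mathbb E_c\mathcal F(e^{f^G}\pi)\big|\to0.\tag{16}$$

Replace $x_i$ by $g_i$ for $i=1,\dots,n$ in turn. At step $i$, condition on the other samples and absorb their losses into $\pi$. The features $\varphi$ are deterministic, so (16) applies at every step. The expectation of $\mathcal F$ changes by $o(n)$ in total. Together with (7), this proves (4), and hence (c)$\Rightarrow$(a). ∎

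### A.7 Proof of Theorem 1: necessity

Take $r_n=0$ and the loss $\mathbf 1\{c=c_0\}\cos(t\cdot z+\varepsilon)$.

If (C1) fails at $(c_0,t)$, let $\mathcal S_n'$ be a single weight witnessing the failure. With $\varepsilon=0$ or $\varepsilon=-\pi/2$, the expected training error is $\rho_{c_0}$ times the real or imaginary part of the characteristic function. So (b) fails.

Suppose that (C2) fails at $(c_0,t,\delta)$. Along a subsequence, for every sufficiently small $b\in(0,1)$, there is a non-Gaussian family $\mathcal S'_n$ of size $N=\lceil e^{bn}\rceil$. Take $\varepsilon$ uniform on $[0,2\pi]$, and let $V^U=(V^U_\Theta)_{\Theta\in\mathcal S_n'}$ be the loss vector of one sample. It is centered, its entries are bounded by one, and
$$d_U(\Theta,\Theta')^2:=\mathbb E(V^U_\Theta-V^U_{\Theta'})^2=\rho_{c_0}\big(1-\mathbb E_{c_0}\cos(t\cdot(U_\Theta-U_{\Theta'}))\big)\le2\rho_{c_0}.$$
Thus $d_G^2-d_Z^2=\rho_{c_0}\Delta_{c_0,t}$ has a constant sign on distinct pairs. Calling the larger distance $d_+$ and the smaller $d_-$, we get
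$$d_+^2\ge\rho_{c_0}\delta,\qquad d_-^2\le(1-\delta/2)\,d_+^2.$$

Let $\Gamma^U$ be the centered Gaussian vector with the covariance of $V^U$, and let $M_U=\mathbb E\max_\Theta\Gamma^U_\Theta$. The inequalities of Section A.2 give $M_-\le\sqrt{1-\delta/2}\,M_+$ and $M_+\ge\kappa\sqrt{\rho_{c_0}\delta bn}$. Therefore
$$|M_Z-M_G|\ge\kappa'\sqrt{bn},\tag{17}$$
with $\kappa'>0$ independent of $b$ and $n$.

We compare $V^U$ with $\Gamma^U$ by the Lindeberg method [C]. Let $\langle\cdot\rangle$ be any fixed probability on $\mathcal S'_n$, and let $V$ be either vector. The first two derivatives of $s\mapsto\log\langle e^{-sV}\rangle$ at zero have the same expectations in both cases. For $0\le s\le1$, the third derivative is bounded in absolute value by
$$8\,\frac{\langle|V_\Theta|^3e^{-sV_\Theta}\rangle}{\langle e^{-sV_\Theta}\rangle}\le8\,\langle|V_\Theta|^3e^{|V_\Theta|}\rangle\,\langle e^{|V_\Theta|}\rangle.$$
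By Cauchy–Schwarz and Jensen, the expectation of the right side is bounded by an absolute constant.

For $\beta\le1$, swapping all $n$ vectors thus changes $\mathbb E\log\sum_\Theta e^{-\beta\sum_iV_{i,\Theta}}$ by at most $Cn\beta^3$. The logarithm of this sum is within $\log N$ of its largest exponent. Hence
$$\Big|\mathbb E\widehat{\mathcal R}_n^\star(\mathbf X)+\frac{M_Z}{\sqrt n}\Big|\le C\beta^2+\frac{\log N}{\beta n},$$
and likewise for $\mathbf G$ and $M_G$. Taking $\beta=b^{1/3}$ and using (17), we obtain along the subsequence
$$\liminf\big|\mathbb E\widehat{\mathcal R}_n^\star(\mathbf X)-\mathbb E\widehat{\mathcal R}_n^\star(\mathbf G)\big|\ge\kappa'\sqrt b-Cb^{2/3}.$$
This is positive for small $b$, so (b) fails. The proof of Theorem 1 is complete. ∎

### A.8 Proofs of Corollaries 2 and 3

For Corollary 2(i), a $(c,t,\delta)$-non-Gaussian family has at most one point in each cell once $n$ is large. For (ii), neither condition (c) nor the assumptions are affected by replacing $n$ with $\lceil an\rceil$.

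For (iii), conditions (C1) and (C2) at $(c,t)$ involve only $P_c$ and the vectors $\Theta t$. Moreover, $\Theta\mapsto\Theta t$ is injective on any $(c,t,\delta)$-non-Gaussian family. So the conditions for $\{\Theta t\}$ at a scalar frequency $s$ are exactly those for $\mathcal S$ at frequency $st$. ∎

For Corollary 3, let $Q_n(s)$ be the perturbed training error or free energy for $\mathbf X$. Theorem 1 gives $Q_n(s)\to Q(s)$ in probability. We have
$$s\Lambda_n(\widehat\Theta)\ge Q_n(s)-Q_n(0)-n^{-1/2}.$$
For a minimizer this is immediate. For a Gibbs sample it holds with probability at least $1-e^{-\beta\sqrt n}$ by Markov's inequality, because the Gibbs average of $e^{-\beta ns\Lambda_n}$ is $e^{-\beta n(Q_n(s)-Q_n(0))}$. Let $n\to\infty$, and then $s\to0$ from both sides. ∎

## B Proofs for the examples

### B.1 Proof of Theorem 4

Assumptions 1 and 2 and condition (C1) hold because all scores are standard normal and $p=O(n)$.

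Suppose that $\theta,\theta'$ disagree exactly on $B\subset[p]$. Given $w$, their score difference is $\mathcal N(0,4w(B))$, so
$$\Delta_t(\theta,\theta')=\mathbb Ee^{-2t^2w(B)}-e^{-2t^2\mathbb Ew(B)}.$$
Taylor's formula on $[0,1]$ yields
$$2t^4e^{-2t^2}\operatorname{Var}w(B)\le\Delta_t(\theta,\theta')\le2t^4\operatorname{Var}w(B).\tag{18}$$
If the variances vanish uniformly, Corollary 2(i) gives universality.

Conversely, suppose that $\operatorname{Var}w(A)\ge v>0$ along a subsequence. The numbers $a_j=\operatorname{Cov}(w_j,w(A))$ satisfy $|a_j|\le1/p$ and $\sum_{j\in A}a_j\ge v$. Draw $\lfloor e^{v^2p/16}\rfloor$ weights with independent uniform signs on $A$ and positive signs elsewhere. For each pair, $B$ is a uniform subset of $A$, and Hoeffding's inequality gives
$$\mathbb P\Big(\sum_{j\in B}a_j<v/4\Big)\le e^{-v^2p/8}.$$
By a union bound, some realization has $\operatorname{Cov}(w(B),w(A))\ge v/4$ for every pair. Since $\operatorname{Var}w(A)\le1/4$, Cauchy–Schwarz gives $\operatorname{Var}w(B)\ge v^2/4$. By (18), condition (C2) fails.

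For the explicit example, write $\ell(z)=(|z|-z)/2$. The absolute scores $|\theta^\top x_i|$ do not depend on $\theta$, so the minimization separates over coordinates. If $N\sim\operatorname{Bin}(n,1/p)$ counts the samples supported on one coordinate, then
$$\sqrt{2\pi}\,\mathbb E\widehat{\mathcal R}_n^\star(\mathbf X)=\frac pn\,\mathbb E(N-\sqrt N)\ge\frac pn(2-\sqrt2)\,\mathbb P(N=2)\to\Big(1-\frac1{\sqrt2}\Big)\alpha e^{-\alpha}>0.013.$$

For $\mathbf G$, evaluate the risk at $\theta=p^{-1/2}\operatorname{sign}(\sum_ig_i)$. The score $\theta^\top g_1$ is a sum of $p$ i.i.d. terms. By Lyapunov's CLT it converges to $\mathcal N(m,1)$ with $m=\sqrt{2/(\pi\alpha)}$, and its second moment is bounded. With $\gamma$ standard normal,
$$\limsup\sqrt{2\pi}\,\mathbb E\widehat{\mathcal R}_n^\star(\mathbf G)\le\sqrt{2\pi}\,\mathbb E(\gamma-m)_+\le e^{-m^2/2}=e^{-20/\pi}<0.002.\qquad∎$$

### B.2 Proof of Proposition 5

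Any three distinct vertices of the cube are affinely independent. Hence the uniform variables $V_u=(b+a\cdot u)\bmod1$ are three-wise independent. In particular every pair $(x_u,x_{u'})$ is exactly Gaussian, and Corollary 2(i) applies.

A set of $2^ne^{-o(n)}$ vertices has more than $3^n$ unordered pairs for large $n$, and their sums lie in $\{0,1,2\}^n$. So it contains four distinct vertices with $u_1+u_2=u_3+u_4$. For these,
$$V_{u_4}=V_{u_1}+V_{u_2}-V_{u_3}\pmod1.$$
The four variables $\Phi^{-1}(V_{u_l})$ thus have a fixed joint law, under which they are uncorrelated but not independent. Its characteristic function differs from the standard Gaussian one at some fixed $t\in\mathbb R^4$. Adding $\Gamma$ multiplies this difference by a factor of at least $e^{-\|t\|_1^2/2}$, so it stays bounded away from zero. ∎
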